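# Independent chord lengths in isotropic random sets: a smoothness obstruction, sharp in two and three dimensions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The intervals that a random set cuts out on a line are often modelled as an alternating renewal process. We ask whether this model is compatible with isotropy. We prove that it fails for every stationary isotropic set in dimension $d\ge2$ whose boundary is of class $C^3$ and whose inverse radius of smoothness has a finite third moment: already two adjacent intervals are dependent. In dimensions two and three the exponent three cannot be lowered. We construct stationary isotropic packings of balls in $\mathbb R^3$, with all lower moments finite, whose line sections are exactly alternating renewal processes. Both chord length distributions can be prescribed, subject to regularity and shape conditions, provided that the balls are small and sparse. Neither distribution is exponential.

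*Mathematics Subject Classification:* 60D05 (Geometric probability and stochastic geometry), 62M30 (Inference from spatial processes).

*Keywords and Phrases:* chord length distribution, alternating renewal process, isotropy, Wicksell's problem, dimensional reduction.

## 1 Introduction

Let $\Xi\subset\mathbb R^d$ be a stationary random closed set. A straight line is divided by $\Xi$ into *chords*, which lie inside the set, and *gaps*, which lie outside. The simplest model for such a transect takes all these lengths to be independent, with one distribution for the chords and another for the gaps.

This 'renewal hypothesis' is convenient for statistics, because it makes the likelihood of a transect a product. Nonparametric estimation from such likelihoods in the presence of edge effects goes back to Vardi (1982) and Laslett (1982). Hansen and van Zwet (2000) estimate the chord length distribution of a planar set by solving the likelihood equations for independent observations. They stress that their data are in fact dependent. One might hope to recover a true likelihood by using a single transect from each image, but this again requires a model for the dependence along the line.

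The hypothesis is also used outside statistics. It links scattering intensities to chord lengths (Méring and Tchoubar, 1968) and it underlies a theory of transport in random mixtures (Levermore et al., 1988). Roberts and Torquato (1999) use it to approximate the chord length distributions of porous media.

On the line, any two distributions with finite means define a stationary alternating renewal process. It is much less clear whether an *isotropic* set can have that process as its section. The classical examples are the Boolean model with convex grains (Matheron, 1975), which has exponential gaps, and the randomly coloured Poisson tessellation of Switzer (1965), in which both phases are exponential. Arak and Surgailis (1989) constructed further polygonal fields with Markov sections. The boundaries of all these models have corners. On the negative side, Longuet-Higgins (1962) examined the failure of independence for the zeros of smooth Gaussian processes. General criteria for the existence of random sets with given characteristics are discussed by Lachièze-Rey and Molchanov (2015).

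We prove two results. The first is an obstruction that involves no particular model. Suppose that the boundary of a stationary isotropic set is $C^3$, and that the reciprocal of the length scale on which it is smooth has a finite third moment. Then a chord and the next gap are never independent. The reason can be seen at a tangent line. If we push the line into the set by a distance of order $\ell^2$, it cuts a chord of length $\ell$, and the following gap loses about $\ell/2$. Under the moment condition nothing can make up for this loss.

The second result shows that very small particles can make up for it exactly. We construct isotropic packings of separated balls in $\mathbb R^3$ whose sections satisfy the renewal hypothesis, and for which all moments of order less than three are finite. The chord density and the hazard rate of the gaps can be chosen freely within infinite dimensional classes, as long as the balls are small and sparse. Planar sections give the same conclusion for discs. We are not aware of an earlier general obstruction of this kind, or of an earlier isotropic packing with exactly independent chords and gaps.

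Several ingredients are borrowed. The relation between short chords and squared curvature is due to Kirste and Porod (1962). Our construction extends the unfolding of Wicksell (1925) from the size distribution to all correlation functions, by means of the forest–root formula of Brydges and Imbrie (2003). Building a dilute point process from proposed correlation functions is the method of Ambartzumian and Sukiasian (1991) and Kuna et al. (2007).

The paper is arranged in the following way. Section 2 contains the definitions and the two theorems. In section 3 we describe the short chords of a smooth set. In section 4 we control the far end of the adjacent gap and prove the obstruction. In section 5 we review the two tools needed for the construction. The packing is defined in section 6, and the positivity on which its existence depends is proved in section 7.

## 2 Chords, gaps and smoothness

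We call a random closed set $\Xi\subset\mathbb R^d$ *smooth* if almost surely it is a closed $d$-dimensional $C^3$ submanifold with boundary, and $\partial\Xi\ne\emptyset$ with positive probability. Let $b$ be the signed distance to $\partial\Xi$, negative inside $\Xi$, and let $n=\nabla b$. The *radius of smoothness* at $x\in\partial\Xi$ is

$$
\varrho(x)=\sup\{r\le1:\ b\text{ is }C^3\text{ on }B(x,r),\text{ with }\|D^2b\|\le r^{-1},\ \|D^3b\|\le r^{-2}\text{ there}\}. \tag{2.1}
$$

This function is positive and 1-Lipschitz. It is small where the curvature is large or varies quickly, and where another part of the boundary is near. By Taylor's formula, the two balls of diameter $\varrho(x)$ tangent to $\partial\Xi$ at $x$ lie in $\Xi$ and in $\overline{\Xi^c}$ respectively. For stationary $\Xi$ define

$$
I_p=E\int_{\partial\Xi\cap[0,1]^d}\varrho^{-p}\,\mathrm d\mathcal H^{d-1}. \tag{2.2}
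$$

If $I_0<\infty$, the chords on a fixed oriented line have a finite intensity. We write $X$ for the length of the typical chord, in the sense of Palm distributions and without length weighting. We write $Y$ for the length of the gap that follows it. Both have finite means.

**Theorem 1.** *Let $d\ge2$ and let $\Xi$ be a smooth, stationary and isotropic random closed set in $\mathbb R^d$ with $I_3<\infty$. Then $X$ and $Y$ are not independent.*

No convexity, ergodicity or mixing is assumed.

For the second theorem we fix a probability density $f$ and a function $h$ with the following properties.

**(A)** $f(x)=x\tilde f(x)$, where $\tilde f$ is $C^\infty$ on $[0,\infty)$, positive on $[0,1)$ and zero on $[1,\infty)$. Moreover $\tilde f'\le-c\tilde f$ for some $c>0$.

**(B)** $h$ is $C^\infty$, zero on $[0,\delta]$, positive on $(\delta,\infty)$ and equal to $1$ on $[R,\infty)$, for some $R\ge2\delta>0$. Moreover $h'>0$ immediately to the right of $\delta$, and $hh''/(h')^2\to1$ as $t\downarrow\delta$.

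For any isotropic packing of balls in $\mathbb R^3$, the chord density divided by $x$ is nonincreasing. Condition (A) is a smooth and strict version of this necessary condition. The last requirement in (B) holds, for example, if $h(t)=e^{-1/(t-\delta)}$ just after $\delta$.

**Theorem 2.** *Assume (A) and (B). There is $c_0=c_0(f,h)>0$ such that, whenever $0<\varepsilon<c_0$ and $0<\beta<c_0\varepsilon^2$, there exists a stationary isotropic random closed set $\Xi\subset\mathbb R^3$ with these properties:*

1. *$\Xi$ is a union of balls of diameter at most $\varepsilon$, any two of which are at least $\delta$ apart;*
2. *the section of $\Xi$ by any fixed line is a stationary alternating renewal process, whose chords have density $\varepsilon^{-1}f(x/\varepsilon)$ and whose gaps have hazard rate $\beta h$;*
3. *$I_p<\infty$ for every $p<3$, both for $\Xi$ and for its section by a fixed plane.*

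Hence for $d=2$ and $d=3$ the exponent in Theorem 1 is the best possible. We do not prove sharpness for $d\ge4$, and we do not determine which pairs of distributions are possible at high density.

## 3 Short chords

In this section and the next, $\Xi$ satisfies the assumptions of Theorem 1. The letters $c$ and $C$ denote positive constants depending only on $d$. For Crofton's formula and Palm calculus we refer to Schneider and Weil (2008).

Fix a coordinate plane $\Pi$. By Sard's theorem and stationarity, $\Pi$ is almost surely transversal to $\partial\Xi$, so $\Gamma=\partial\Xi\cap\Pi$ is a $C^3$ curve. Let $k$ be its curvature, counted positive where $\Xi\cap\Pi$ is convex. Let $q(x)$ be the length of the projection of $n(x)$ on $\Pi$.

We use two mean value operations, both taken per unit area of $\Pi$.

* $M(F)$ is the expected sum of $F$ over the chords of an oriented line in $\Pi$, integrated with respect to the invariant measure on such lines. By isotropy, the distribution of $(X,Y)$ under $M$ is a multiple of its Palm distribution.
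* $S(G)$ is the expected integral of $G$ along $\Gamma$, summed over the two orientations of the tangent. The coarea formula gives $S(\varrho^{-3})\le2I_3$.

All integrands will be translation invariant. It therefore does not matter which point attached to a chord is used to locate it.

For a chord we write $\theta$ for its direction, $v$ for a unit normal to $\theta$ in $\Pi$, and $x_-,x_+$ for its endpoints. The far end of the following gap is $x'$. Rotating $\Xi$ about the line does not change its law. Under $M$ we may therefore regard $v$ as uniform on the unit sphere of $\theta^\perp$, independently of all quantities whose definition does not involve $\Pi$.

We want to ignore planes that are nearly tangent to $\partial\Xi$ at the chord. Fix a smooth $\chi\ge0$ on $[0,1]$ which vanishes exactly on $[0,1/2]$. Normalize it so that $\chi(|v\cdot e|)$ has mean one for a unit vector $e\in\theta^\perp$. Let $\tilde n$ be the normalized projection of $n$ on $\theta^\perp$, and put

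$$
W=\tfrac12\chi(|v\cdot\tilde n(x_-)|)+\tfrac12\chi(|v\cdot\tilde n(x_+)|).
$$

Then

$$
M(WF)=M(F)\qquad\text{if $F$ does not involve }\Pi. \tag{3.1}
$$

When $d=2$ we simply have $q=W=1$.

Fix $K\ge1$ and let $\varepsilon\downarrow0$. Put $\lambda=k\varrho^2$, and call a point of $\Gamma$ *good* if

$$
q\ge1/4\quad\text{and}\quad\lambda\ge C_0K\varepsilon,
$$

where $C_0$ is a sufficiently large constant depending on $d$. Define

$$
S_*(G)=S\big(\chi(q)k^2G\,\mathbf 1_{\{k>0\}}\big),\qquad S_\varepsilon(G)=S_*(G\,\mathbf 1_{\rm good}).
$$

Since $|k|\le C/\varrho$ when $q\ge1/4$, the measure $S_*$ is finite.

At a good point $x$ take coordinates $(\xi,y)$ along the oriented tangent and the inner normal in $\Pi$. By the implicit function theorem, within distance $c\varrho$ of $x$ the set $\Xi\cap\Pi$ is $\{y\ge g(\xi)\}$, where

$$
g(0)=g'(0)=0,\qquad g''(0)=k,\qquad |g'''|\le C\varrho^{-2}=Ck/\lambda. \tag{3.2}
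$$

We have $\lambda\le C\varrho$, and $k/2\le g''\le2k$ for $|\xi|\le c\lambda$. For each $\ell\le2\varepsilon$ there is thus a unique depth $a=a(\ell)$ at which the line $y=a$ cuts from this convex piece a chord $[\xi_-,\xi_+]$ of length $\ell$. We denote this chord by $(x,\ell)$.

Let $s(x,\ell)$ be the $\xi$-coordinate of the far end of the following gap. Then

$$
a\le Ck\ell^2,\qquad s(x,\ell)\ge c\lambda,\qquad Y(x,\ell)=s(x,\ell)-\xi_+ . \tag{3.3}
$$

The important feature of the next lemma is that it contains no correction of order $\varepsilon^3$.

**Lemma 1.** *Let $F_\varepsilon$ be uniformly bounded functions of a chord which vanish when $X>2\varepsilon$. Then*

$$
M(WF_\varepsilon)=\frac14\int_0^{2\varepsilon}\ell\,S_\varepsilon\big(F_\varepsilon(x,\ell)\big)\,\mathrm d\ell+o(\varepsilon^3). \tag{3.4}
$$

**Proof** We first treat the chords $(x,\ell)$ with $x$ good. Put $u=\ell/\lambda$ and

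$$
\omega=\varrho^2\sup_{|\xi|\le2\varepsilon}|g'''(\xi)-g'''(0)|.
$$

Both are bounded, and both tend to zero with $\varepsilon$ for fixed $x$. From $g(\xi_-)=g(\xi_+)$ and (3.2), the midpoint $m=(\xi_-+\xi_+)/2$ is $O(\ell u)$. Write $g'(\xi_\pm)=\pm A+B$. Then

$$
A=\frac12\int_{\xi_-}^{\xi_+}g''=\frac\ell2\big(k+g'''(0)m+O(k\omega u)\big)=\frac{k\ell}2\big(1+O(u^2+\omega u)\big),
$$

and $B=O(k\ell u)$. Since $\mathrm d\ell/\mathrm da=1/g'(\xi_+)-1/g'(\xi_-)$, we get

$$
\frac{\mathrm da}{\mathrm d\ell}=\frac{A^2-B^2}{2A}=\frac{k\ell}4\big(1+O(u^2+\omega u)\big).
$$

Near $x$, the function $\chi(|v\cdot\tilde n|)$ has first and second derivatives bounded by $C/\varrho$ and $C/\varrho^2$. Averaging over the two endpoints gives

$$
W=\chi(q(x))+O\big((|m|+a)/\varrho+\ell^2/\varrho^2\big)=\chi(q(x))+O(u^2).
$$

If $\sigma$ is arc length on $\Gamma$, the invariant measure on lines is $k\,\mathrm d\sigma\,\mathrm da$. By strict convexity, no chord comes from two good points. These chords therefore contribute the main term of (3.4), with an error of at most

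$$
C\int_0^{2\varepsilon}\ell\,S\big(k^2u(u+\omega)\mathbf 1_{\rm good}\big)\,\mathrm d\ell .
$$

As $k^2u\le C\varepsilon\varrho^{-3}$, this is $o(\varepsilon^3)$ by dominated convergence.

Now consider any other chord with $X\le2\varepsilon$ and $W>0$. Then $q>1/2$ at one of its endpoints. Suppose that $\varrho(x_+)\ge C_1\varepsilon$, with $C_1$ large. The endpoints are then joined by a nearly straight arc of $\Gamma$ of length at most $3\varepsilon$, on which $q\ge1/4$. At a point $x$ of this arc farthest from the chord, the tangent is parallel to $\theta$ and $k(x)\ge0$. This point is not good, for otherwise the chord would be $(x,X)$.

It follows that $|k|\le CK\varepsilon/\varrho^2$ on the arc, so the chord meets $\Gamma$ at $x_+$ at an angle of at most $CK\varepsilon^2/\varrho^2$. The lines that meet an element $\mathrm d\sigma$ at an angle below $\alpha$ have measure at most $C\alpha^2\mathrm d\sigma$. All remaining chords, including those with $\varrho(x_+)<C_1\varepsilon$, thus have $M$-measure at most

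$$
C\,S\big(\min\{1,K^2\varepsilon^4\varrho^{-4}\}\big).
$$

Because $\min\{1,t^4\}\le t^3$, dominated convergence shows that this is $o(\varepsilon^3)$ as well. □

For $x\in\Gamma$ with $k(x)>0$, let $s_0(x)\in(0,\infty]$ be the distance at which the forward tangent ray next meets $\Xi$.

**Lemma 2.** *For $S_*$-almost every $x$ the following holds as $\ell\downarrow0$. If $s_0<\infty$, then*

$$
Y(x,\ell)=s_0-\ell/2+O(\ell^2)
$$

*and $\theta\cdot n(x')$ has a nonzero limit. If $s_0=\infty$, then $Y(x,\ell)\to\infty$.*

**Proof** Where $k>0$ and $s>0$, the map $(\sigma,s)\mapsto x(\sigma)+s\theta(\sigma)$ is a local diffeomorphism into $\Pi$. The preimage of $\Gamma$ is therefore a $C^2$ curve. Apply Sard's theorem to its projection on the $\sigma$-axis. This shows that almost every tangent ray crosses $\Gamma$ transversally wherever it meets it again. The claims follow from the implicit function theorem, since $a=O(\ell^2)$ and $\xi_+=\ell/2+O(\ell^2)$. □

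## 4 The far end of a gap

The expansion in Lemma 2 is not uniform in $x$. A slightly displaced line may miss the obstacle that ended the gap, and then the gap becomes much longer. We show that this is rare. Put $\Delta=K\varepsilon$.

The inner tangent ball at $x'$ meets $\Pi$ in a disc of radius $\varrho(x')q(x')/2$. We call a gap *thinly stopped* if this radius is less than $\Delta$. Otherwise $x'$ belongs to a closed disc of radius $\Delta$ contained in $\Xi\cap\Pi$.

**Lemma 3.** *For every $T$,*

$$
M(X\le\varepsilon,\ Y\le T,\ \text{the gap is thinly stopped})=o(\varepsilon^3).
$$

**Proof** Write $n'=n(x')$ and $\varrho'=\varrho(x')$. By (3.1), Lemmas 1 and 2 and dominated convergence, we have for every fixed $A$

$$
M(X\le\varepsilon,\ Y\le T,\ |\theta\cdot n'|<A\varepsilon)=o(\varepsilon^2). \tag{4.1}
$$

Now $q(x')^2=(\theta\cdot n')^2+(v\cdot n')^2$. Averaging over $v$, the conditional probability of $q(x')<t$ is at most $Ct\,\mathbf 1_{\{|\theta\cdot n'|<t\}}$. The quantity in the lemma is therefore at most

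$$
C\,M\Big(\frac{\Delta}{\varrho'};\ X\le\varepsilon,\ Y\le T,\ |\theta\cdot n'|<\frac{2\Delta}{\varrho'}\Big).
$$

Fix $r>0$. The part with $\varrho'\ge r$ is $o(\varepsilon^3)$ by (4.1). In the other part we drop the conditions on $X$ and $Y$. By isotropy and Crofton's formula in $\mathbb R^d$, it is at most

$$
C\Delta^3\,E\int_{\partial\Xi\cap[0,1]^d}\varrho^{-3}\mathbf 1_{\{\varrho<r\}}\,\mathrm d\mathcal H^{d-1}.
$$

Let $\varepsilon\downarrow0$ and then $r\downarrow0$. □

For $\ell\le\varepsilon$ and $t>0$, let $N_{\ell,t}$ be the set of good points $x$ such that the gap after $(x,\ell)$ is not thinly stopped and

$$
s(x,\ell)\le t,\qquad s(x,2\ell)>t+3\Delta .
$$

**Lemma 4.** $S_\varepsilon(N_{\ell,t})\le CI_3\,\varepsilon/K$.

**Proof** Let $J$ be an oriented arc of $\Gamma$ of length $\Delta$ which contains a good point. Let $k,\varrho,\lambda$ refer to that point. As $C_0$ is large, these quantities vary by bounded factors on $J$. All the lines concerned lie at depth at most $\eta=Ck\varepsilon^2$, and $\eta/\Delta$ is small.

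Take $\sigma\in J\cap N_{\ell,t}$ and put $s=s(x(\sigma),\ell)$. Choose a disc of radius $\Delta$ in $\Xi\cap\Pi$ that contains the far end of the gap. For $\tau\in J$, let $(\xi(\tau),y(\tau))$ be the coordinates of its centre in the frame at $x(\tau)$. Since $s\ge c\lambda\ge cC_0\Delta$ and the frame turns very little along $J$,

$$
s/2\le\xi(\tau)\le s+3\Delta .
$$

Also $y'(\tau)=-k(\tau)\xi(\tau)$. Hence $y$ is monotone, with $cks\le|y'|\le Cks$.

Suppose that $\tau$ is good and $|y(\tau)|\le\Delta-\eta$. Then the line of the chord $(x(\tau),2\ell)$ meets the disc at the coordinate $\xi(\tau)\le t+3\Delta$, beyond the chord itself. So $\tau\notin N_{\ell,t}$. In particular,

$$
\Delta-\eta<|y(\sigma)|\le\Delta+\eta .
$$

Move from $\sigma$ in the direction in which $|y|$ decreases. We then find no point of $J\cap N_{\ell,t}$ at a distance between $\alpha$ and $\Lambda\alpha$, where

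$$
\alpha=\alpha(\sigma)=\frac{C\eta}{ks}\le\frac{C\varepsilon^2}{\lambda},\qquad \Lambda=\frac{c\Delta}{\eta}\ge2 .
$$

Consider the points $\sigma$ for which this direction is to the right. Their numbers $\alpha(\sigma)$ have a positive lower bound $\alpha_0$, since $s\le t$. Pick such a point $\sigma_1$ within $\alpha_0$ of their infimum. Repeat this among the points beyond $\sigma_1+\Lambda\alpha(\sigma_1)$, and so on. The intervals of radius $\alpha(\sigma_j)$ about the $\sigma_j$ cover all the points considered. The intervals $[\sigma_j,\sigma_j+\Lambda\alpha(\sigma_j)]$ are disjoint, and all but the last lie in $J$.

The other direction is treated in the same way. Using $k\le C/\lambda$, we obtain

$$
|J\cap N_{\ell,t}|\le C(\Delta/\Lambda+\varepsilon^2/\lambda)\le C\varepsilon^2/\lambda .
$$

The average of $k^2\mathbf 1_{N_{\ell,t}}$ over $J$ is thus at most $Ck^2\varepsilon/(K\lambda)\le C\varepsilon\varrho^{-3}/K$. Integrating over the midpoint of $J$ with respect to $S$ completes the proof. □

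**Proof of Theorem 1** Suppose that $X$ and $Y$ are independent.

Assume first that $\partial\Xi$ is almost surely flat, so that it consists of parallel hyperplanes. The chord and the gap that meet at $x_+$ both have length at least $\varrho(x_+)/|\theta\cdot n(x_+)|$. By isotropy and Crofton's formula, $P(X>t,Y>t)$ is at least a positive multiple of $t^{-2}$ for large $t$. But the means are finite, so $P(X>t)P(Y>t)=o(t^{-2})$. This is a contradiction.

Otherwise some normal curvature is nonzero with positive probability. Passing to $\overline{\Xi^c}$ and reversing the line interchanges $X$ and $Y$, and leaves $I_3$ unchanged. We may therefore assume that the curvature is positive. By isotropy and Crofton's formula, $S_*(1)>0$.

Choose $T$ with $P(Y<T-1)>0$. By (3.1) and Lemmas 1 and 2,

$$
M(X\le\varepsilon)=\frac{\varepsilon^2}8\big(S_*(1)+o(1)\big),\qquad
M(X\le\varepsilon,\,Y<T-1)\le\frac{\varepsilon^2}8\big(S_*(s_0<T)+o(1)\big).
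$$

Independence now gives $S_*(s_0<T)>0$.

Let $\mu=E(Y\wedge T)$. Independence also gives $M\big((Y\wedge T-\mu)\mathbf 1_{\{X\le r\}}\big)=0$ for every $r$. Apply (3.1) and Lemma 1 with $r=\varepsilon$ and with $r=2\varepsilon$. In the second integral replace $\ell$ by $2\ell$ and divide by four. Subtracting the first integral, we find

$$
\int_0^\varepsilon\ell\,S_\varepsilon(D_\ell)\,\mathrm d\ell=o(\varepsilon^3),\qquad\text{where } D_\ell=Y(x,2\ell)\wedge T-Y(x,\ell)\wedge T. \tag{4.2}
$$

We split $D_\ell$ into $D_\ell\wedge3\Delta$ and $(D_\ell-3\Delta)_+$. The first part, divided by $\varepsilon$, is at most $3K$. By Lemma 2 and Fatou's lemma,

$$
\limsup_{\varepsilon\downarrow0}\varepsilon^{-3}\int_0^\varepsilon\ell\,S_\varepsilon(D_\ell\wedge3\Delta)\,\mathrm d\ell\le-\frac16S_*(s_0<T). \tag{4.3}
$$

If $D_\ell>3\Delta$, then $Y(x,\ell)<T$ and $s(x,\ell)\le T+1$. Since $\xi_+$ increases with $\ell$, we also have $D_\ell\le\min\{T,s(x,2\ell)-s(x,\ell)\}$. Hence

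$$
(D_\ell-3\Delta)_+\le T\,\mathbf 1\{Y(x,\ell)\le T,\text{ thinly stopped}\}+\int_0^{2T+1}\mathbf 1_{N_{\ell,t}}\,\mathrm dt .
$$

The first term contributes $o(\varepsilon^3)$ to (4.2), by Lemmas 1 and 3. The second is bounded by Lemma 4. Together with (4.2) and (4.3) this yields

$$
\frac16S_*(s_0<T)\le\frac{C(2T+1)I_3}{K}.
$$

The left side is positive and does not depend on $K$. Letting $K\to\infty$ gives a contradiction. □

## 5 Line sections of systems of balls

We turn to Theorem 2. The notation of sections 3 and 4 is no longer needed.

Describe a ball in $\mathbb R^3$ by its centre $x$ and its squared radius $w$, and describe an interval in the same way. If $x=(\xi,y)\in\mathbb R\times\mathbb R^2$ and $|y|^2<w$, the ball cuts the first axis in the interval $(\xi,w-|y|^2)$.

By the correlation functions of a point process we mean the densities of its factorial moment measures. Suppose that those of a process of balls have the form $\rho_N(w,q)$, where $w=(w_i)$ and $q=(q_{ij})$ with $q_{ij}=|x_i-x_j|^2$. Then the correlation functions of its section are

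$$
\int_{(\mathbb R^2)^N}\rho_N\big(w_i+|y_i|^2,\ q_{ij}+|y_i-y_j|^2\big)\,\mathrm dy,\qquad q_{ij}=(\xi_i-\xi_j)^2 . \tag{5.1}
$$

This transformation has an explicit right inverse. Take the exterior algebra with anticommuting generators $\bar\psi_i,\psi_i$, $1\le i\le N$, and put

$$
n_i=\bar\psi_i\psi_i,\qquad n_{ij}=(\bar\psi_i-\bar\psi_j)(\psi_i-\psi_j).
$$

These elements commute and have square zero. For a smooth function $G(w,q)$, define $\widehat G=G(w_i-n_i,\,q_{ij}-n_{ij})$ by its finite Taylor expansion. The map $G\mapsto\widehat G$ respects products and composition with smooth functions.

Let $\mathcal DG$ be the coefficient of $n_1\cdots n_N$ in $\widehat G$. Each variable is differentiated at most once in it. For $N=1$ we have $\mathcal DG=-G'$, which gives the usual unfolding of ball sizes from chord lengths.

**Lemma 5** (Brydges and Imbrie, 2003)**.** *Let $G$ be $C^\infty$ for $w_i>0$ and $q_{ij}\in\mathbb R$, and let it vanish when some $w_i$ exceeds a fixed bound. Then*

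$$
\pi^{-N}\int_{(\mathbb R^2)^N}\mathcal DG\big(w_i+|y_i|^2,\ q_{ij}+|y_i-y_j|^2\big)\,\mathrm dy=G(w,q).
$$

**Proof** First let $G=\exp(-\sum s_iw_i-\sum a_{ij}q_{ij})$ with $\operatorname{Re}s_i>0$ and $\operatorname{Re}a_{ij}=0$. Let $A$ be the matrix of the quadratic form $\sum s_it_i^2+\sum a_{ij}(t_i-t_j)^2$. Then $\mathcal DG=(\det A)G$, while the Gaussian integral equals $\pi^N/\det A$. So the formula holds for such $G$.

For general $G$ and fixed $(w,q)$, the formula involves only a compact set of arguments. We may thus assume that $G$ has compact support. Fourier inversion of $e^{\sum w_i}G$ writes it as a superposition of the above exponentials, with rapidly decreasing coefficients. □

The function $\mathcal DG$ need not be a correlation function. To prove that it is one in our case, we use the following standard result.

**Lemma 6** (Kotecký and Preiss, 1986)**.** *Let real weights $\zeta(P)$ be assigned to the nonempty subsets $P$ of a finite set. Suppose that $\sum_{P\ni Q}|\zeta(P)|e^{|P|}\le1$ for every element $Q$. Then*

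$$
\sum_{\{P_1,\dots,P_m\}\text{ pairwise disjoint}}\ \prod_j\zeta(P_j)>0,
$$

*where the empty family contributes $1$.*

**Proof** Their theorem states that the sum is nonzero under this condition. Apply it to $t\zeta$ for $0\le t\le1$ and use continuity. □

## 6 A packing with independent chords

From now on $c$ and $C$ depend only on $f$ and $h$. We take $\varepsilon\le1$ and $\beta$ small.

Let $f_1(x)=\varepsilon^{-1}f(x/\varepsilon)$ be the chord density and $f_0=\beta h\bar F_0$ the gap density. Here $\bar F_0$ and $\bar F_1$ are the survival functions. Given that a chord ends at $0$, let $U(t)$ be the intensity with which chords begin at $t$. Its limit $\gamma=U(\infty)$ is the intensity of chords in the stationary process.

Fix a smooth nondecreasing function $u$ on $\mathbb R$ which is zero up to $\delta$, equals $h$ just after $\delta$, and equals $1$ on $[2\delta,\infty)$.

**Lemma 7.** *We have $\gamma\le2\beta$ and $U=\gamma ue^{\varphi}$, where $\varphi$ is smooth, vanishes on $(-\infty,\delta/2]$, and satisfies $|\varphi^{(j)}|\le C$ for $j\le2$. For every $A$, if $\beta$ is small enough in terms of $A$, $f$ and $h$, then*

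$$
|\varphi^{(j)}(t)|\le e^{-At}\qquad(t\ge R,\ j\le2). \tag{6.1}
$$

**Proof** On $[0,\infty)$ we have the renewal identities

$$
U=f_0+U*f_1*f_0,\qquad 1=\bar F_0+U*\bar F_1+U*f_1*\bar F_0 .
$$

Write $f_0=\beta\bar F_0+\beta g$, where $g=(h-1)\bar F_0$, and put $k=f_1*g-\bar F_1$. The identities give $U=\beta(1+g)+\beta\,U*k$. Hence

$$
U/\beta=\sum_{m\ge0}\beta^m(1+g)*k^{*m}.
$$

The function $1+g$ vanishes on $[0,\delta]$ and has bounded derivatives. The function $k$ is bounded and supported in $[0,R+1]$. So $U$ is smooth, and $U/\beta=h+O(\beta)$ together with two derivatives.

The $m$-th term is constant for $t\ge R+m(R+1)$. For $t\ge R$, therefore, $U/\gamma-1$ and its first two derivatives are bounded by $C\sum(C\beta)^m$, summed over $m\ge\max\{1,(t-R)/(R+1)\}$. This gives (6.1).

For $t<2\delta$ we have $U=f_0$. Where $u=h$ we can thus take $\varphi=\log(\beta\bar F_0/\gamma)$. This is constant on $[0,\delta]$, and we cut it off smoothly between $\delta/2$ and $\delta$. Elsewhere $u$ and $h$ are bounded away from zero, and the bounds on $\varphi$ follow. □

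Put

$$
r_i=\sqrt{w_i},\qquad t_{ij}=\sqrt{q_{ij}}-r_i-r_j,\qquad z(r)=f_1(2r)/r .
$$

For intervals numbered from left to right, the correlation functions of the renewal process in the coordinates $(\xi_i,w_i)$ are

$$
\gamma\prod_{i=1}^Nz(r_i)\prod_{i=1}^{N-1}U(t_{i,i+1}). \tag{6.2}
$$

To use Lemma 5 we must express 'being neighbours' as a smooth function of the distances. Fix a smooth $\vartheta:\mathbb R\to[0,1]$ which equals $1$ on $(-\infty,0]$ and $0$ on $[\delta^2,\infty)$. Define

$$
b_{ijk}=\vartheta\Big(q_{ik}-\frac{(q_{ij}+q_{ik}-q_{jk})^2}{4q_{ij}}\Big)\,\vartheta(q_{ik}-q_{ij}+\delta^2)\,\vartheta(q_{jk}-q_{ij}+\delta^2).
$$

The first argument is the squared distance from $x_k$ to the line through $x_i$ and $x_j$. Hence $b_{ijk}$ and all its derivatives vanish unless $x_k$ is within $\delta$ of the segment $[x_i,x_j]$ and $q_{ik},q_{jk}\le q_{ij}$. Its derivatives of each order are bounded uniformly over all configurations with $q_{ij}\ge\delta^2/4$. For collinear points that are more than $\delta$ apart, $b_{ijk}$ is the indicator that $x_k$ lies between the other two.

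Now set

$$
V_{ij}=\prod_{k\ne i,j}(1-b_{ijk}),\qquad
G_N=\prod_i\gamma z(r_i)\prod_{i<j}u(t_{ij})\exp\{\varphi(t_{ij})V_{ij}\}, \tag{6.3}
$$

with $G_N=0$ if some $q_{ij}\le\delta^2$. The function $G_N$ is symmetric and satisfies the assumptions of Lemma 5. On collinear configurations it equals (6.2). Indeed, both vanish if some $t_{ij}\le\delta$, and otherwise intervals that are not neighbours have $t_{ij}>2\delta$ and $V_{ij}=0$.

Our proposed correlation functions in space are

$$
\rho_0=1,\qquad\rho_N=\pi^{-N}\mathcal DG_N . \tag{6.4}
$$

They vanish if some $t_{ij}\le\delta$ or some $r_i\ge\varepsilon/2$. They are locally integrable, because differentiating once in $w_i$ produces only a factor $1/(2r_i)$.

For a bounded Borel set $\Omega\subset\mathbb R^3$ and a configuration $\mathbf x$ of $N$ balls with centres in $\Omega$, put

$$
J_\Omega(\mathbf x)=\sum_{m\ge0}\frac{(-1)^m}{m!}\int_{(\Omega\times(0,\infty))^m}\rho_{N+m}(\mathbf x,\mathbf y)\,\mathrm d\mathbf y. \tag{6.5}
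$$

The sum is finite, since centres must be more than $\delta$ apart.

**Proposition 1.** *There is $c_0=c_0(f,h)>0$ such that $J_\Omega\ge0$ for all $\Omega$ whenever $\varepsilon<c_0$ and $\beta<c_0\varepsilon^2$.*

We prove this in the next section.

**Proof of Theorem 2** By inclusion–exclusion, the functions $J_\Omega$ are the Janossy densities of a signed law of total mass one whose correlation functions are the $\rho_N$. By Proposition 1 it is a probability law. The number of balls is bounded, so the correlation functions determine it. These laws are therefore consistent as $\Omega$ varies, and they define a process of balls on $\mathbb R^3$. It is invariant under all rigid motions, since the $\rho_N$ are. Its union $\Xi$ has property 1.

By (5.1) and Lemma 5, the section by a line has correlation functions $G_N$, that is, (6.2). Again local counts are bounded, so the section has the law of the renewal process. This is property 2.

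The radii have intensity $-\pi^{-1}\gamma z'(r)\,\mathrm dr$, which has a bounded density. On a ball of radius $r$ we have $\varrho\ge cr$. Hence $I_p$ is at most a multiple of $\int_0^1r^{2-p}\,\mathrm dr$.

The discs in a planar section are also at least $\delta$ apart. The intensity of their radii $s$ has a density bounded by a multiple of

$$
\int_s^1\frac{s\,\mathrm dr}{\sqrt{r^2-s^2}}\le s\log(2/s).
$$

For the section, $I_p$ is thus at most a multiple of $\int_0^1s^{2-p}\log(2/s)\,\mathrm ds$. Both integrals are finite for $p<3$. □

## 7 Positivity

**Proof of Proposition 1** Fix $\Omega$ and $\mathbf x$. We may assume that $G_N(\mathbf x)>0$, since otherwise every term of (6.5) vanishes. We call the balls of $\mathbf x$ *fixed* and those of $\mathbf y$ *added*. The plan is to write $J_\Omega(\mathbf x)$ as a positive multiple of a sum to which Lemma 6 applies.

*Step 1: rescaling.* Put $\kappa=-z'/z$ and $a=u'/u\ge0$. By (A), $\kappa\ge c/\varepsilon$. By (B), $a\to\infty$ and $a'=o(a^2)$ as $t\downarrow\delta$. Consequently

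$$
\epsilon_1:=\varepsilon+\sup_{t>\delta}\frac{|a'(t)|}{(a(t)+1/\varepsilon)^2}\longrightarrow0\qquad(\varepsilon\downarrow0). \tag{7.1}
$$

For a fixed ball let $L_i=\kappa(r_i)+\sum_ja(t_{ij})$, the sum being over the other fixed balls. For an added ball let $L_i=\kappa(r_i)$. Multiply $\bar\psi_i$ and $\psi_i$ by $(L_i/2r_i)^{1/2}$, and write $\tilde n_i=L_in_i/(2r_i)$.

Let $\|\cdot\|$ be the sum of the absolute values of the coefficients in these rescaled generators. This norm is submultiplicative, and

$$
\Big\|\frac{n_i}{2r_i}\Big\|=\frac1{L_i}\le C\varepsilon,\qquad \|n_{ij}\|\le C\varepsilon\Big(\frac1{L_i}+\frac1{L_j}\Big).
$$

We have $\widehat z(r_i)=z(r_i)\exp\{\kappa(r_i)n_i/2r_i\}$ and $\widehat t_{ij}=t_{ij}+\nu_{ij}$, where

$$
\nu_{ij}=\frac{n_i}{2r_i}+\frac{n_j}{2r_j}-\frac{n_{ij}}{2\sqrt{q_{ij}}},\qquad\nu_{ij}^3=0 .
$$

For two fixed balls, expanding $\log u$ gives

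$$
\widehat u(t_{ij})=u(t_{ij})\exp\Big\{a\Big(\frac{n_i}{2r_i}+\frac{n_j}{2r_j}\Big)\Big\}R_{ij},\qquad
R_{ij}=\Big(1-\frac{a\,n_{ij}}{2\sqrt{q_{ij}}}\Big)\Big(1+\frac{a'\nu_{ij}^2}2\Big),
$$

with $a$ and $a'$ evaluated at $t_{ij}$. Since $L_i,L_j\ge c(a+1/\varepsilon)$,

$$
\|R_{ij}-1\|\le C\epsilon_1 . \tag{7.2}
$$

For each ball, the exponentials displayed so far multiply to $\exp(\tilde n_i)=1+\tilde n_i$. For an element $Z$ of the algebra, let $\langle Z\rangle$ be the coefficient of $\prod\tilde n_i$ in $Z\prod(1+\tilde n_i)$. Then $\langle1\rangle=1$ and $|\langle Z\rangle|\le\|Z\|$. Moreover, $\langle\cdot\rangle$ factorizes over even elements that involve disjoint sets of balls.

*Step 2: bonds.* Partition space into a grid of cubes of diameter $\delta$. Only configurations with at most one centre in each cube contribute to (6.5). A *bond* $e$ is a pair of distinct cubes meeting $\Omega$. Its *support* $S_e$ consists of the cubes within distance $\delta$ of the convex hull of the pair. If the two cubes are at distance $d_e$, then $S_e$ is connected and $|S_e|\le C(1+d_e)$.

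Put $F_e=0$ unless both cubes contain a centre. If they contain $x_i$ and $x_j$, define

$$
1+F_e=
\begin{cases}
R_{ij}\exp\{\widehat\varphi(t_{ij})\widehat V_{ij}-\varphi(t_{ij})V^{\mathbf x}_{ij}\}&\text{if both balls are fixed},\\[2pt]
\widehat u(t_{ij})\exp\{\widehat\varphi(t_{ij})\widehat V_{ij}\}&\text{otherwise}.
\end{cases}
$$

Here $V_{ij}^{\mathbf x}$ is computed from the fixed balls alone, and the exponent is zero when $t_{ij}\le\delta/2$. The element $F_e$ is even and involves only the balls centred in $S_e$.

Collecting factors, we obtain

$$
\rho_{N+m}(\mathbf x,\mathbf y)\,\mathrm d\mathbf y
=A(\mathbf x)\,\Big\langle\prod_e(1+F_e)\Big\rangle\prod_{i\text{ added}}\frac{\gamma}{\pi}\big(-z'(r_i)\big)\,\mathrm dr_i\,\mathrm dx_i, \tag{7.3}
$$

where

$$
A(\mathbf x)=\pi^{-N}G_N(\mathbf x)\prod_{i\text{ fixed}}\frac{L_i}{2r_i}>0 .
$$

The measure in the last factor of (7.3) gives each cube a mass of at most $p=C\beta/\varepsilon^2$.

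Give each cube without a fixed centre a signed measure on its states. It has mass $1$ on the state 'empty', and it equals minus the measure just mentioned on the states 'one added ball centred in $\Omega$'. Its total mass lies in $[1-p,1]$, which is positive if $p<1$. Normalize it to total mass one.

Let $\mathbb E$ denote the application of $\langle\cdot\rangle$, followed by integration with respect to the product of these normalized measures. By (6.5) and (7.3), $J_\Omega(\mathbf x)$ is a positive multiple of

$$
\mathbb E\prod_e(1+F_e). \tag{7.4}
$$

*Step 3: bounds on bonds.* At most $|S_e|$ factors of $\widehat V_{ij}$ differ from one, so $\|\widehat V_{ij}\|\le C^{1+d_e}$. Call a bond *short* if $d_e\le R+1$, and *long* otherwise. Fix a small $\eta>0$, to be specified in Step 4.

On a long bond, $t_{ij}>R$ and $\widehat u=R_{ij}=1$. By (6.1) with $A$ large,

$$
\|F_e\|\le\eta^{|S_e|} \tag{7.5}
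$$

for all configurations, once $\beta$ is small.

On a short bond, $\|F_e\|\le C$ for all configurations. If $S_e$ contains no added centre, then $\|\widehat\varphi\widehat V_{ij}-\varphi V^{\mathbf x}_{ij}\|\le C\varepsilon$. By (7.1) and (7.2), inequality (7.5) holds in this case too, once $\varepsilon$ is small.

Each cube lies in the supports of a bounded number of short bonds. So there is $D=D(\eta,f,h)$ such that, for every family $\mathcal E$ of bonds whose supports together contain $m$ added centres,

$$
\Big\|\prod_{e\in\mathcal E}F_e\Big\|\le D^m\prod_{e\in\mathcal E}\eta^{|S_e|}.
$$

Take $\beta/\varepsilon^2$ so small that $p<1$ and $(1+Dp)/(1-p)\le2$. With $P=\bigcup_{e\in\mathcal E}S_e$, we then have

$$
\Big|\mathbb E\prod_{e\in\mathcal E}F_e\Big|\le2^{|P|}\prod_{e\in\mathcal E}\eta^{|S_e|}. \tag{7.6}
$$

*Step 4: expansion.* Expand the product in (7.4). Call two bonds linked if their supports share a cube, and split each family of bonds into its connected components. Since $\mathbb E$ factorizes over disjoint sets of cubes, (7.4) becomes the sum in Lemma 6 with

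$$
\zeta(P)=\sum_{\substack{\mathcal E\text{ connected}\\ \bigcup S_e=P}}\mathbb E\prod_{e\in\mathcal E}F_e .
$$

The number of bonds whose support has $j$ cubes and contains a given cube $Q$ is at most $Cj^6$. For small $\eta$ we therefore have $\sum_{e:\,Q\in S_e}\eta^{|S_e|/2}\le1$. By (7.6),

$$
|\zeta(P)|\le(2\sqrt\eta)^{|P|}\prod_{e:\,S_e\subset P}\big(1+\eta^{|S_e|/2}\big)\le(6\sqrt\eta)^{|P|}.
$$

Only connected sets $P$ of cubes have nonzero weight, and at most $C^j$ such sets of size $j$ contain $Q$. The condition of Lemma 6 thus holds if $\eta$ is small enough in terms of $f$ and $h$. With this $\eta$ fixed, the requirements of Step 3 are met for $\varepsilon<c_0$ and $\beta<c_0\varepsilon^2$, where $c_0$ depends on neither $\Omega$ nor $\mathbf x$. Hence (7.4) is positive. □
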